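# INFINITELY MANY LOCAL MINIMIZERS IN OPTIMAL CONTROL OF STATIC PLASTICITY WITH LINEAR KINEMATIC HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herzog, Meyer and Wachsmuth proved that locally optimal loads in static elastoplasticity are C-stationary. A limit to all refinements of this result is established for three-dimensional, homogeneous and isotropic bodies. There is a nonempty open set of desired displacements in $L^2$ in which a Baire generic target produces infinitely many strict local minimizers. They converge to a further local minimizer, at which the objective violates any growth condition prescribed in advance. If the cost of the volume force is small, this limit is the unique global minimizer, and targets with several global minimizers are dense in the same open set.

For the generic targets in this set, no necessary optimality condition isolates the limit. Local solutions of the viscoplastic regularization can approach it arbitrarily slowly.

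## 1 Introduction

This paper concerns the problem of steering the displacement of an elastoplastic body towards a target $u_d$ by volume and surface loads. Herzog et al. [2012] showed that every local minimizer of this problem is C-stationary. They also showed that every strict local minimizer is a limit of local minimizers of smooth viscoplastic problems.

Finite dimensional theory suggests that more is true. For generic data, the C-stationary points of a program with complementarity constraints are nondegenerate, see Scholtes and Stöhr [2001] and Jongen et al. [2009]. They are then isolated, and local minimizers have quadratic growth. One might therefore expect a sufficiently sharp optimality system to determine the optimal load locally, at least for typical targets.

We disprove this for every homogeneous isotropic material in three dimensions. Suppose that the Tikhonov weight $\nu_1$ of the volume force is small, and let $j$ be the reduced objective. Theorem 3.11 provides a nonempty open set $\mathcal W\subset L^2(\Omega;\mathbb R^3)$ with the following properties.

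- The targets with at least two global minimizers are dense in $\mathcal W$.
- Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. For a residual set of targets in $\mathcal W$, the global minimizer $\ell^*$ is unique, and there are strict local minimizers $\ell_k\to\ell^*$ with
$$0<j(\ell_k)-j(\ell^*)<\omega(\|\ell_k-\ell^*\|).$$

For arbitrary $\nu_1>0$, both statements hold with global minimizers replaced by minimizers over a fixed ball. The $\ell_k$ are true local minimizers, so no necessary condition of any order can discard them. The data are not degenerate: the material constants are fixed, and the objective is quadratic with positive weights.

The proof has four parts.

(1) We construct a smooth minimizer which is exactly at yield on a ball, has no plastic strain, and has two positive multipliers near the center of that ball.

(2) An excess decay estimate shows that, for all nearby targets, this structure persists down to arbitrarily small scales at suitable points.

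(3) At such a point and at scale $r$, we first open an elastic ball. Inside it we make a modification which keeps the load locally optimal but destroys its global optimality. The target changes by $O(r^{1/2})$.

(4) Baire's theorem turns one additional minimizer into infinitely many.

We next compare with earlier work. For static plasticity, Herzog et al. [2013] proved B-stationarity, and strong stationarity for a problem with additional controls. Betz and Meyer [2015] derived second-order sufficient conditions. The closest negative results are those of Pighin [2020] and Christof and Hafemeyer [2020]. The former constructs special targets with two minimizers for semilinear equations. The latter show that a non-affine, weakly continuous control-to-state map always leads to nonuniqueness for some desired state and desired control. These results concern particular data, whereas ours concern dense and residual subsets of an open set, with desired control zero. Dense nonuniqueness is known for nearest points in typical compact sets (Zamfirescu [1990]), but there the set itself is chosen generically.

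Part (4) is borrowed from the construction of infinitely many sinks by Newhouse [1974]. Part (2) uses the blow-up method of partial regularity theory, see Giaquinta [1983]. Finding two equally good minimizers along a path of targets is also a step in Pighin [2020].

Section 2 collects local estimates for the lower-level problem. Sections 3.1–3.3 contain the stationarity system and parts (1) and (2). Section 3.4 completes the construction and ends with the main theorem and its consequences. An abstract lemma is deferred to Appendix A.

### 1.1. Presentation of the Optimal Control Problem

Given loads $\ell=(f,g)$, the stress and back stress $\Sigma=(\sigma,\chi)$, the displacement $u$ and the plastic multiplier $\lambda$ satisfy
$$
\begin{gathered}
\mathbb C^{-1}\sigma-\varepsilon(u)+\lambda\,\mathcal D\Sigma=0,\qquad \chi/k_1+\lambda\,\mathcal D\Sigma=0,\qquad 0\le\lambda\perp|\mathcal D\Sigma|-\tilde\sigma_0\le0,\\
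-\operatorname{div}\sigma=f\ \text{in }\Omega,\qquad u=0\ \text{on }\Gamma_D,\qquad \text{traction }g\ \text{on }\Gamma_N .
\end{gathered}\tag{1.1}
$$
Here $\mathcal D\Sigma=\sigma^D+\chi^D$ is the sum of the deviatoric parts. With $u=S(\ell)$, the upper-level problem is
$$
\text{Minimize}\quad j(\ell;u_d)=\frac12\|S(\ell)-u_d\|_{L^2(\Omega)}^2+\frac{\nu_1}2\|f\|_{L^2(\Omega)}^2+\frac{\nu_2}2\|g\|_{L^2(\Gamma_N)}^2 .\tag{P}
$$

### 1.2. Notation and Assumptions

*Function Spaces.* We set $Y=L^2(\Omega;\mathbb R^3)$, $U=Y\times L^2(\Gamma_N;\mathbb R^3)$ and $V=\{u\in H^1(\Omega;\mathbb R^3):u=0\text{ on }\Gamma_D\}$. Local optimality refers to the norm of $U$. A subset of an open set $\mathcal W\subset Y$ is residual if it contains a countable intersection of open dense subsets of $\mathcal W$.

*Operators.* We write $e(u)=\varepsilon(u)^D$ and $Lu=-\operatorname{div}\mathbb C\varepsilon(u)$. The symmetric tensor product is $\odot$, and $t_\pm=\max\{\pm t,0\}$. The root mean square of $\psi$ over a ball $B_r$, whose center will be clear from the context, is $[\psi]_r$.

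*Assumptions.*

(1) $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed and has positive measure, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $\Omega\cup\Gamma_N$ is Gröger regular, as in Herzog et al. [2012].

(2) $\mathbb C\varepsilon=2G\varepsilon+\Lambda(\operatorname{trace}\varepsilon)I$ with constants satisfying $G>0$ and $3\Lambda+2G>0$. Thus $L=-G\Delta-(\Lambda+G)\nabla\operatorname{div}$ and $\Lambda+G>0$.

(3) $k_1$, $\tilde\sigma_0$, $\nu_1$ and $\nu_2$ are positive constants.

We may assume $0\in\Omega$. After multiplying loads, stresses, displacements and targets by a common factor, we may also assume $\tilde\sigma_0=2G$.

## 2 Local Estimates for the Lower-Level Problem

### 2.1. Reduction to the Displacement

Put $e=e(u)$. The first line of (1.1) gives $(1+(2G+k_1)\lambda)\,\mathcal D\Sigma=2Ge$, and hence $1+(2G+k_1)\lambda=\max\{1,|e|\}$. Therefore
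$$
\sigma=\mathbb C\varepsilon(u)-c\,P(e),\qquad P(e)=(1-|e|^{-1})_+\,e,\qquad c=\frac{4G^2}{2G+k_1}<2G .\tag{2.1}
$$
The map $P$ is 1-Lipschitz, and the quadratic form $\mathbb C\varepsilon:\varepsilon-c|\varepsilon^D|^2$ is positive definite. By strong monotonicity and Korn's inequality, $S$ is Lipschitz from $V'$ to $V$. Since $U$ embeds compactly into $V'$, it maps weakly convergent sequences in $U$ to strongly convergent ones. By (2.1), $S$ is injective. We call $u$ *elastic* on a set if $|e(u)|\le1$ a.e. there.

### 2.2. Higher Integrability and Elastic Balls

In this subsection $N$ is a symmetric, trace-free matrix field, and constants depend only on the material.

**Lemma 2.1.** *There is $p\in(2,3]$ with the following property. If $v\in H^1(B_1;\mathbb R^3)$ solves $Lv=h+\operatorname{div}(N+\Phi)$ and $|N|\le c|e(v)|$, then*
$$\|\nabla v\|_{L^p(B_{1/2})}\le C\big(\|v\|_{L^2(B_1)}+\|h\|_{L^2(B_1)}+\|\Phi\|_{L^p(B_1)}\big).$$

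*Proof.* Set $\mathbb A\varepsilon=\mathbb C\varepsilon+|e(v)|^{-2}(e(v):\varepsilon)N$, with $\mathbb A=\mathbb C$ where $e(v)=0$. These coefficients are bounded and uniformly coercive, and $-\operatorname{div}\mathbb A\varepsilon(v)=h+\operatorname{div}\Phi$. The assertion is Meyers' interior estimate for this linear system. See Giaquinta [1983, Chapter V] and, for elasticity, Herzog et al. [2011]. □

**Lemma 2.2.** *There is $\alpha_1>0$ with the following property. Let $\eta>0$, and let $v\in H^1(B_s;\mathbb R^3)$ solve $Lv=h+\operatorname{div}N$ with $|N|\le c(|e(v)|-\eta)_+$. If*
$$\mathcal E:=[\nabla v]_s+s^{1/4}\|h\|_{L^4(B_s)}\le\alpha_1\eta,$$
*then $|\nabla v|\le C\mathcal E$ a.e. in $B_{s/2}$.*

*Proof.* Scale to $s=\eta=1$, and consider balls $B_t$, $t\le1/2$, around a point of $B_{1/2}$. Let $A_t$ be the mean of $\nabla v$ on $B_t$. Put $\Psi(t)=[\nabla v-A_t]_t$ and $H(t)=t^{1/4}\|h\|_{L^4}$.

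Suppose that $|A_t|\le1/2$. Then $w=v-A_tx$ satisfies both $|N|\le c|e(w)|$ and $|N|\le C|\nabla w|^{p/2}$. Lemma 2.1 and Poincaré's inequality give $[N]_{t/2}\le C(\Psi(t)+H(t))^{p/2}$. Compare $w$ with the solution of $Lw'=0$ in $B_{t/2}$ that has the same boundary values. For $0<\rho<1/4$ this yields
$$\Psi(\rho t)\le C\rho\,\Psi(t)+C\rho^{-3/2}\big((\Psi(t)+H(t))^{p/2}+H(t)\big).$$
Fix $\rho$ with $C\rho\le1/4$. As long as $\Psi+H$ is small, we obtain $\Psi(\rho t)\le\frac12\Psi(t)+CH(t)$ and $|A_{\rho t}-A_t|\le C\Psi(t)$. For small $\alpha_1$, induction over $t_i=\rho^i/2$ gives $\sum_i\Psi(t_i)\le C\mathcal E$ and $|A_{t_i}|\le C\mathcal E\le1/2$. The claim follows at every Lebesgue point. □

## 3 Local Minimizers of the Upper-Level Problem

### 3.1. The Stationarity System

We recall [Herzog et al., 2012, Theorem 3.16]. For every local minimizer of (P), there are adjoint stresses $\Upsilon=(\zeta,\psi)$ in $L^2$, $w\in V$ and $\tilde\theta,\tilde\mu\in L^2(\Omega)$ such that, with $Q=\lambda\mathcal D\Upsilon+\tilde\theta\,\mathcal D\Sigma$,
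$$
\begin{gathered}
\zeta=\mathbb C(\varepsilon(w)-Q),\qquad\psi=-k_1Q,\qquad \int_\Omega\zeta:\varepsilon(v)=\int_\Omega(u-u_d)\cdot v\quad\text{for all }v\in V,\\
(\nu_1f,\nu_2g)=-(w,w|_{\Gamma_N}),\qquad\tilde\mu=\mathcal D\Sigma:\mathcal D\Upsilon,\\
\tilde\mu\lambda=0,\qquad\tilde\theta\,(|\mathcal D\Sigma|-\tilde\sigma_0)=0,\qquad\tilde\theta\tilde\mu\ge0 .
\end{gathered}
$$
Let $\hat e=e/|e|$, with an arbitrary unit deviator where $e=0$, and put $m=-\hat e:\varepsilon(f)$.

**Lemma 3.1.** *A local minimizer satisfies $f\in V$ and $\|f\|_V\le C\|u-u_d\|_Y$. There is $\theta\in L^2(\Omega)$ such that*
$$Lu+c\operatorname{div}P(e)=f,\tag{3.1a}$$
$$Lf-\operatorname{div}\Theta=(u_d-u)/\nu_1,\tag{3.1b}$$
$$\Theta=\theta\hat e-c(1-|e|^{-1})_+\,(e(f)+m\hat e),\tag{3.1c}$$
$$\theta=0\ \text{where }|e|<1,\qquad\theta=cm\ \text{where }|e|>1,\qquad\theta(cm-\theta)\ge0.\tag{3.1d}$$
*The last two lines imply $|\Theta|\le c|e(f)|$.*

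*Proof.* Set $\Theta=2GQ/\nu_1$ and $\theta=4G^2\tilde\theta/\nu_1$. Then $\zeta=-\nu_1(\mathbb C\varepsilon(f)+\Theta)$, which gives (3.1b). Moreover, $\mathcal D\Upsilon=2Ge(w)-(2G+k_1)Q$.

Where $|e|<1$, we have $Q=0$. Elsewhere $\mathcal D\Sigma=2G\hat e$, so $\tilde\mu\lambda=0$ gives $\hat e:\Theta=\theta$, and then $\tilde\mu=\nu_1(2G+k_1)(cm-\theta)$. The components orthogonal to $\hat e$ satisfy $|e|\,Q^\perp=2G\lambda\,e(w)^\perp$. This proves (3.1c) and (3.1d). The two terms in (3.1c) are orthogonal and $|\theta|\le c|m|$, whence $|\Theta|\le c|e(f)|$. Testing the adjoint equation with $f$ gives the bound. □

### 3.2. A Minimizer with a Biactive Ball

**Lemma 3.2.** *There are $\bar u\in C_c^\infty(\Omega;\mathbb R^3)$ and a closed ball $\mathcal A=\overline{B}_{R_0}(0)$ such that $\bar e=e(\bar u)$ and $\bar m=-\bar e:\varepsilon(L\bar u)$ have the following properties. Outside $\mathcal A$, $|\bar e|<1$. On $\mathcal A$, $|\bar e|=1$, $\det\bar e\ne0$ and $\bar m>0$.*

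*Proof.* Let $\tilde u=(\tilde u_1(x_1),\tilde u_2(x_1),0)$ with $\tilde u(0)=0$ and
$$\tilde u_1'=\sqrt{3/2}\,\cos\phi,\qquad\tilde u_2'=\sqrt2\,\sin\phi,\qquad\phi=\pi/4-x_1^2 .$$
Then $|e(\tilde u)|^2=\frac23\tilde u_1'^2+\frac12\tilde u_2'^2=1$. The matrix $n_0=e(\tilde u)(0)$ has determinant $\frac13\tilde u_1'(\frac29\tilde u_1'^2+\frac14\tilde u_2'^2)\neq0$. Furthermore,
$$-e(\tilde u):\varepsilon(L\tilde u)=(\Lambda+2G)\cos\phi\,(\cos\phi)''+G\sin\phi\,(\sin\phi)'',$$
which equals $\Lambda+G>0$ at the origin.

Subtract a linear field with zero deviatoric strain to obtain $u^0=n_0x+O(|x|^2)$. On a small ball $B_R\Subset\Omega$, the determinant stays nonzero and the last displayed quantity stays positive. We can also arrange $|u^0|\le2|x|$ and $x\cdot e(u^0)u^0\ge\kappa_0|x|^2$ there, with $\kappa_0\in(0,1]$.

For small $R_0$, there is a smooth nonincreasing $\xi$ which equals 1 exactly on $[0,R_0]$, vanishes on $[R/2,\infty)$, and satisfies $s|\xi'(s)|\le\kappa_0/4$. Put $\bar u=\xi(|x|)u^0$. With $s=|x|$,
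$$|\bar e|^2\le\xi^2-2\kappa_0\,\xi\,s|\xi'|+4(s\xi')^2 .$$
The right hand side is at most $\xi^2$ if $\xi\ge1/2$, and at most $1/2$ otherwise. □

Choose $\bar\theta\in C_c^\infty(B_{R_0})$ with $0\le\bar\theta\le c\bar m/2$ on $\mathcal A$ and $\bar\theta>0$ on $\mathcal A'=\overline B_{R_0/2}$. Define
$$\bar f=L\bar u,\qquad\bar\ell=(\bar f,0),\qquad\bar u_d=\bar u+\nu_1\big(L\bar f-\operatorname{div}(\bar\theta\bar e)\big).$$
Then $S(\bar\ell)=\bar u$.

**Proposition 3.3.** *The load $\bar\ell$ is a strict local minimizer of $j(\cdot;\bar u_d)$. There is $\nu_0>0$, depending only on $\Omega$ and the material, such that it is the unique global minimizer if $\nu_1\le\nu_0$.*

*Proof.* For $\ell=(f,g)$ with state $u$, put $v=u-\bar u$ and $h=f-\bar f$. Testing the two state equations with $\bar f$ gives
$$j(\ell;\bar u_d)-j(\bar\ell;\bar u_d)=\frac12\|v\|^2+\frac{\nu_1}2\|h\|^2+\frac{\nu_2}2\|g\|^2+\nu_1\int_{B_{R/2}}I,$$
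where $I=-c\,\varepsilon(\bar f):P(e)-\bar\theta\,\bar e:(e-\bar e)$.

If $|e|\le1$, then $I=\bar\theta(1-\bar e:e)\ge0$. If $|e|>1$ and $|e-\bar e|$ is below a small constant, the point is close to $\mathcal A$ and $-\varepsilon(\bar f):\hat e\ge\bar m/2>0$. In this case $I\ge(c\bar m/2-\bar\theta)(|e|-1)\ge0$. Since always $|I|\le C|e(v)|$, we conclude that
$$I\ge-C\min\{|e(v)|^2,|e(v)|^p\}.$$

Lemma 2.1 gives $\int I\ge-C\|\ell-\bar\ell\|_U^p$, which proves the first claim. Testing the difference of the state equations with $v$ times a squared cut-off function gives $\int I\ge-C(\|v\|^2+\|h\|\|v\|)$. Here $C$ does not depend on $\nu_1$ or $\nu_2$, and the second claim follows. □

From now on, $\mathcal B=U$ if $\nu_1\le\nu_0$. Otherwise $\mathcal B$ is a closed ball around $\bar\ell$ on which $\bar\ell$ is the only minimizer for $\bar u_d$. By Lemma A.1, all minimizers over $\mathcal B$ are close to $\bar\ell$ when $u_d$ is close to $\bar u_d$. In particular, they are local minimizers of (P).

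**Lemma 3.4.** *Let $u_d^k\to\bar u_d$, let $\ell_k$ be corresponding minimizers over $\mathcal B$, and let $\theta_k$ be as in Lemma 3.1. Then $\theta_k\to\bar\theta$ in $H^{-1}(\Omega)$.*

*Proof.* We have $u_k\to\bar u$ and $f_k\rightharpoonup\bar f$ in $V$, and $\theta_k$ is bounded in $L^2$. Let $\theta$ be a weak accumulation point. Since $\theta_k(1-|e_k|)_+=0$, it vanishes outside $\mathcal A$. Moreover, $|\Theta_k-\theta_ke_k|\le C(|e_k|-1)_+|\nabla f_k|\to0$ in $L^1$. Passing to the limit in (3.1b) shows that $\theta'=\theta-\bar\theta$ satisfies $\operatorname{div}(\theta'\bar e)=0$.

On a ball slightly larger than $\mathcal A$, this reads $\nabla\theta'=-\theta'\,\bar e^{-1}\operatorname{div}\bar e$. Hence $\theta'$ is smooth there and solves a linear ODE along every segment. It vanishes outside $\mathcal A$, so $\theta'=0$. The compact embedding of $L^2$ into $H^{-1}$ finishes the proof. □

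### 3.3. Decay of the Excess

Fix $M\ge1$. In this subsection, balls are centered at the origin, and constants depend only on $M$ and the material.

A *jet* is a pair $a=(q,\tau)$, where $\tau\in\mathbb R$ and $q$ is a polynomial vector field of degree at most three with $|e(q)(x)|^2=1+O(|x|^3)$. We set
$$n_a=e(q)(0),\qquad m_a=-n_a:\varepsilon(Lq),$$
and let $|a|$ be the sum of the moduli of $\tau$ and of the coefficients of $q$. The set $\mathcal J_M$ consists of the jets with
$$|a|\le M,\qquad|\det n_a|\ge1/M,\qquad\tau\ge1/M,\qquad cm_a-\tau\ge1/M .$$

A *configuration* on $B_r$, $r\le1$, is a triple $(u,f,\theta)\in H^1\times H^1\times L^2$ which satisfies (3.1a), (3.1c), (3.1d) and
$$Lf-\operatorname{div}(\Theta+\beta n_*)=b .\tag{3.2}$$
Its data are $b\in L^2$, a constant symmetric matrix $n_*$ of norm one, and a function $0\le\beta\le M+1$. The function $\beta$ will describe a perturbation of the target. For $y\in B_1$ we put
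$$v(y)=\frac{(u-q)(ry)}{r^3},\qquad h(y)=\frac{(f-Lq)(ry)}r,\qquad\vartheta(y)=(\theta+\beta)(ry)-\tau,\qquad z(y)=\frac{|e(ry)|-1}{r^2}.$$
In formulas in the variable $y$, the unscaled functions are evaluated at $ry$. With $\kappa=(p-2)/4$, we define the excess $E$ and the size $\delta$ of the data by
$$
\begin{aligned}
E(r,a)&=\|v\|_{H^1(B_1)}+\|h\|_{L^2(B_1)}+\|\vartheta\|_{H^{-1}(B_1)},\\
\delta(r,a)&=r^\kappa+r[b]_r+|n_a-n_*|\,[\beta]_r+D(r),\\
D(r)^2&=r^{-5}\int_{B_r}\beta\,(1-|e|)_+\,dx=\int_{B_1}\beta z_-\,dy .
\end{aligned}
$$

**Lemma 3.5.** *Let $a\in\mathcal J_M$ and $E,\delta\le1$. Put $n=n_a$ and $Z=n:\varepsilon(v)$. On $B_{1/2}$ we have $\|\nabla v\|_{L^p}\le C(E+r)$, $\|\nabla h\|_{L^p}\le C$, and*
$$Lv+c\operatorname{div}(Z_+n)=h+\operatorname{div}F_1,\tag{3.3a}$$
$$Lh-\operatorname{div}(\vartheta n)=F_0+\operatorname{div}F_2,\tag{3.3b}$$
$$\vartheta Z+cZ_+\,n:\varepsilon(h)\ge|Z|/M-F_3,\tag{3.3c}$$
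$$\theta^2\le c\,\theta\,(m_a-n:\varepsilon(h))+F_3,\tag{3.3d}$$
*where*
$$\|F_1\|_{L^2}+\|z-Z\|_{L^2}\le Cr^{2\kappa},\qquad\|F_0\|_{L^2}+\|F_2\|_{L^2}\le C\delta,\qquad\|F_3\|_{L^1}\le C\delta^2 .$$

*Proof.* Write $e_q=e(q)(ry)$. Then $e=e_q+r^2e(v)$, $|e_q|=1+O(r^3)$ and $e_q=n+O(r)$. The rescaled equations are
$$Lv+c\,r^{-2}\operatorname{div}P(e)=h,\qquad Lh=\operatorname{div}(\Theta+\beta n_*)+rb .$$
We have $r^{-2}|P(e)-P(e_q)|\le|e(v)|$ and $r^{-2}|P(e_q)|\le Cr$. The two $L^p$ bounds thus follow from Lemma 2.1, applied to $v$ and to $r^{-1}(f(ry)-Lq(0))$.

Let $\Xi=1+|\nabla v|+|\nabla h|$ and $\Xi_r=\min\{1,r\Xi\}$. Then
$$\int_{B_{1/2}}\Xi_r\Xi^2\le r^{p-2}\int_{B_{1/2}}\Xi^p\le Cr^{4\kappa}.$$
The direction of every matrix on the segment from $e_q$ to $e$ differs from $n$ by at most $C\Xi_r$. Also $(1-|e|^{-1})_+\le C\Xi_r$ and $|\theta|+|m|+|z|\le C\Xi$. It follows that
$$|z-Z|+|r^{-2}P(e)-Z_+n|+|\Theta-\theta n|+|m-m_a+n:\varepsilon(h)|\le C\Xi_r\Xi .$$
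This gives (3.3a) and (3.3b), with $F_0=rb$ and $F_2=\Theta-\theta n+\beta(n_*-n)$. It also gives (3.3d), since $\theta^2\le c\theta m$.

By (3.1d), $\theta z=cmz_+$. Up to an error $O(\Xi_r\Xi^2)$, the left hand side of (3.3c) therefore equals
$$(\theta+\beta-\tau)z+cz_+(m_a-m)=(cm_a-\tau)z_++\tau z_-+\beta z\ge|z|/M-\beta z_- .$$
Finally, $\int\beta z_-\le\delta^2$. □

The term $|Z|$ in (3.3c) is of first order in the excess, while the left hand side is of second order. This forces $Z=0$ in a blow-up, and it is the reason for the following estimate.

**Proposition 3.6.** *There are $\rho\in(0,1/4)$, $\alpha_0>0$ and $C_0$ with the following property. If $a\in\mathcal J_M$ and $E+\delta\le\alpha_0$ at $(r,a)$, there is a jet $a'$ with*
$$E(\rho r,a')\le\tfrac12E+C_0\delta,\qquad|a'-a|\le C_0(E+\delta),\qquad|n_{a'}-n_a|\le r^2 .$$

*Proof.* The number $\rho$ is fixed in Step (4), in terms of $M$ and the material only. Suppose that the claim fails for $\alpha_0=1/k$ and $C_0=k$, for every $k$. The choice $a'=a$ gives $E(\rho r,a)\le C(\rho)E$. Hence the counterexamples satisfy $E_k\to0$ and $\delta_k/E_k\to0$.

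Let a tilde denote division by $E_k$. Along a subsequence, $n_k\to n$ and
$$(\tilde v_k,\tilde h_k,\tilde\vartheta_k)\rightharpoonup(v_\infty,h_\infty,\vartheta_\infty)\quad\text{in }H^1\times L^2\times H^{-1}.$$
Local convergence below refers to $B_{1/2}$.

Step (1): *An energy identity.* Let $0\le\xi\in C_c^\infty(B_{1/2})$. Test (3.3a) with $\xi h$ and (3.3b) with $\xi v$, and eliminate $\int\xi\,\mathbb C\varepsilon(v):\varepsilon(h)$. We obtain
$$\int\xi\big(|h|^2+\vartheta Z+cZ_+n:\varepsilon(h)\big)=T_\xi(v,h,\vartheta)+O(\delta^2+\delta E),\tag{3.4}$$
$$T_\xi=\int h\cdot\Big[(\mathbb C\varepsilon(v)-cZ_+n)\nabla\xi+\operatorname{div}\mathbb C(v\odot\nabla\xi)\Big]-\langle\vartheta,\,v\cdot n\nabla\xi\rangle .$$
Since $|T_\xi|\le C(\xi)E^2$, inequality (3.3c) yields $\int\xi|Z_k|\le C(\xi)E_k^2$. Thus $\tilde Z_k\to0$ in $L^1_{\rm loc}$. By the $L^p$ bound, the convergence also holds in $L^2_{\rm loc}$.

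Step (2): *The limit system.* In $B_{1/2}$ we find
$$Lv_\infty=h_\infty,\qquad Lh_\infty=n\nabla\vartheta_\infty,\qquad n:\varepsilon(v_\infty)=0 .$$
Let $\mathsf A(\zeta)$ be the symbol of $L$. The system for $(v_\infty,\vartheta_\infty)$ has a symbol with determinant
$$-(\det\mathsf A(\zeta))^2\,|\mathsf A(\zeta)^{-1}n\zeta|^2 .$$
This homogeneous polynomial has no real zero other than $\zeta=0$, because $n$ is invertible. By Cramer's rule, each component solves a scalar elliptic equation with constant coefficients. The limit is therefore smooth, and its derivatives on $B_{1/4}$ are bounded in terms of $M$ and the material.

Step (3): *Strong convergence.* By (3.3a), $L\tilde v_k$ converges strongly in $H^{-1}_{\rm loc}$. Hence $\tilde v_k\to v_\infty$ in $H^1_{\rm loc}$, and we can pass to the limit in $T_\xi$. The limit satisfies (3.4) with $Z=0$ and without error term. Using (3.3c) again,
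$$\limsup_{k\to\infty}\int\xi|\tilde h_k|^2\le T_\xi(v_\infty,h_\infty,\vartheta_\infty)=\int\xi|h_\infty|^2 .$$
So $\tilde h_k\to h_\infty$ in $L^2_{\rm loc}$. Now (3.3b) shows that $\nabla\tilde\vartheta_k$ converges strongly in $H^{-2}_{\rm loc}$. The same holds for $\tilde\vartheta_k$ by compactness. Together these imply $\tilde\vartheta_k\to\vartheta_\infty$ in $H^{-1}_{\rm loc}$.

Step (4): *The new jet.* Let $Q$ be the cubic Taylor polynomial of $v_\infty$ at $0$. Then $n:\varepsilon(Q)=0$ and, with norms over $B_1$,
$$\|\rho^{-3}(v_\infty-Q)(\rho\,\cdot)\|_{H^1}+\|\rho^{-1}(h_\infty-LQ)(\rho\,\cdot)\|_{L^2}+\|\vartheta_\infty(\rho\,\cdot)-\vartheta_\infty(0)\|_{H^{-1}}\le C_1\rho .$$
Here $C_1$ does not depend on $\rho$, and we take $\rho$ with $C_1\rho\le1/4$.

For a cubic field $Q'$, let $\Gamma_k(Q')$ be the quadratic Taylor polynomial at $y=0$ of
$$2\,e(q_k)(r_ky):\varepsilon(Q')+E_kr_k^2\,|e(Q')|^2 .$$
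The finite dimensional maps $\Gamma_k$ converge locally in $C^1$ to $Q'\mapsto2\operatorname{div}(nQ')$. This linear map is onto the quadratic polynomials and vanishes at $Q$. By the implicit function theorem, there are $Q_k\to Q$ with $\Gamma_k(Q_k)=0$. This equation says that
$$a_k'=\big(q_k+E_kr_k^3\,Q_k(\cdot/r_k),\ \tau_k+E_k\vartheta_\infty(0)\big)$$
is a jet. We have $|a_k'-a_k|\le CE_k$ and $|n_{a_k'}-n_{a_k}|\le CE_kr_k^2$. By Step (3), $\limsup E(\rho r_k,a_k')/E_k\le1/4$. Thus $a_k'$ has all three properties for large $k$, which is a contradiction. □

The next lemma shows that the decay cannot continue into the region where $\beta$ is large. Its proof is a quantitative variant of the localization in [Herzog et al., 2012, Proposition 3.15].

**Lemma 3.7.** *There is $\alpha_2>0$ such that $E(r,a)+\delta(r,a)>\alpha_2$ whenever $a\in\mathcal J_M$ and $\beta=M+1$ on $B_{r/8}$.*

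*Proof.* We may assume $E,\delta\le1$. Fix $0\le\xi\in C_c^\infty(B_{1/8})$ with $\int\xi=1$. On $B_{1/8}$ we have $\theta=\vartheta+\tau-M-1$, so $\int\xi\theta\le-1+CE$.

Put $m'=-n:\varepsilon(h)$ and test (3.3b) with $\xi h$. Since $\|h\|_{L^2}\le E$, while $\theta$ and $\nabla h$ are bounded in $L^2$,
$$\int\xi\theta m'\ge\int\xi\,\mathbb C\varepsilon(h):\varepsilon(h)-C(E+\delta)\ge c\int\xi m'^2-C(E+\delta).$$
With (3.3d) we conclude that
$$cm_a\int\xi\theta\ge\int\xi(\theta-cm')^2+c\int\xi(\theta m'-cm'^2)-C\delta\ge-C(E+\delta).$$
As $cm_a\ge2/M$, the two bounds for $\int\xi\theta$ are incompatible for small $E+\delta$. □

### 3.4. Creation of Local Minimizers

The proof of the main theorem proceeds in four steps.

(1) We perturb the target so that the optimal state falls measurably below yield at a small scale (Proposition 3.8).

(2) We show that local optimality is preserved by certain modifications inside an elastic ball (Lemma 3.9).

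(3) We choose such a modification which destroys optimality over $\mathcal B$ (Proposition 3.10).

(4) We apply Baire's theorem.

**Step (1).** For $x\in\mathcal A'$, let $\bar a(x)$ be the jet formed by the cubic Taylor polynomial of $\bar u(x+\cdot)$ and by $\bar\theta(x)$. Fix $M$ so large that all jets within distance $1/M$ of these belong to $\mathcal J_M$.

**Proposition 3.8.** *There is an open ball $\mathcal W\subset Y$ around $\bar u_d$ with the following property. For every $u_d\in\mathcal W$, there are $x_0\in\mathcal A'$, targets $u_d^k\to u_d$, radii $s_k\to0$ and jets in $\mathcal J_M$ such that*

(a) *$j(\cdot;u_d^k)$ has exactly one minimizer $\ell_k$ over $\mathcal B$, and the $\ell_k$ stay away from $\partial\mathcal B$;*

(b) *$\ell_k$ gives a configuration on $B_{s_k}(x_0)$ with $E,\delta\le1$ and $\inf_k\int_{B_{1/4}}(z_k)_->0$.*

*Proof.* We choose a small $\alpha>0$, depending only on $M$ and the material. Then we choose a small $r_0<R_0/2$, and finally $\mathcal W$, of radius at most 1. Put $r_i=\rho^ir_0$.

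Let $u_d\in\mathcal W$. The weak type estimate for the maximal function of $|u_d|^2$ gives $x_0\in\mathcal A'$ with $[u_d]_r\le C$ for all $r\le R_0/2$. Here $C$ does not depend on $u_d$. We use $x_0$ as the origin and set $a_0=\bar a(x_0)$ and $n_*=n_{a_0}$.

Take $\varphi\in C_c^\infty(B_{1/4};[0,1])$ with $\varphi=1$ on $B_{1/8}$, and define
$$\beta_k=(M+1)\,\varphi(\cdot/r_k),\qquad u_d^k=u_d+\nu_1\operatorname{div}(\beta_kn_*)+\psi_k .$$
By Lemma A.1, we can choose $\psi_k$ with $\|\psi_k\|_Y\le r_k$ so that the minimizer over $\mathcal B$ is unique. In three dimensions $\|\nabla\beta_k\|_{L^2}=Cr_k^{1/2}$. Hence $u_d^k\to u_d$, and (a) holds for small $\mathcal W$ and large $k$.

The minimizer $\ell_k$ satisfies (3.2) with $b=(u_d+\psi_k-u_k)/\nu_1$. Since $u_k$ is bounded in $L^6$,
$$r_i[b]_{r_i}\le Cr_i^{1/2},\qquad[\beta_k]_{r_i}\le(M+1)\rho^{3(k-i)/2}\qquad(i\le k).\tag{3.5}$$
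By Taylor's theorem, uniformly in $x_0$,
$$E(r_0,a_0)\le Cr_0+C(r_0)\big(\|u_k-\bar u\|_V+\|f_k-\bar f\|_Y+\|\theta_k-\bar\theta\|_{H^{-1}}+\|\beta_k\|_{L^2}\big).$$
By Lemmas A.1 and 3.4, our order of choices allows us to achieve $E(r_0,a_0)\le\alpha$ for all large $k$.

Let $J=J(k)$ be the first index $i\le k$ with $D(r_i)>\alpha$, and let $J=k$ if there is none. For $i\le k$ we have $D(r_i)=\rho^{-5i/2}D(r_0)$, and $D(r_0)\to0$ as $k\to\infty$. Thus $J\to\infty$ and $\sum_{i\le J}D(r_i)\le C\alpha$.

We now apply Proposition 3.6 repeatedly. Suppose that $a_0,\dots,a_i$ have been constructed for some $i\le J$, and write $E_l,\delta_l$ for the values at $(r_l,a_l)$. Then $|n_{a_l}-n_*|\le2r_0^2$ for $l\le i$. For small $r_0$, (3.5) and the recursion give
$$\sum_{l\le i}\delta_l\le C\alpha,\qquad\sum_{l\le i}E_l\le2E_0+2C_0\sum_{l<i}\delta_l\le C\alpha,\qquad|a_i-a_0|\le C\alpha .$$
These constants depend only on $M$ and the material. For small $\alpha$, it follows that $a_i\in\mathcal J_M$ and $E_i+\delta_i\le\min\{1,\alpha_0,\alpha_2\}$. So the construction continues up to $i=J$.

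Lemma 3.7 excludes $J=k$. Hence $D(r_J)>\alpha$, and therefore $(M+1)\int_{B_{1/4}}z_->\alpha^2$ at the scale $s_k=r_J$. □

**Step (2).** The next lemma requires no growth condition at the given minimizer.

**Lemma 3.9.** *Let $\ell=(f,g)$ be a strict local minimizer for the target $u_d$, with state $u$. Let $O\Subset\Omega$ be an open ball, and let $w\in C_c^\infty(O;\mathbb R^3)$ satisfy $\operatorname{ess\,sup}_O|e(u+tw)|<1$ for $t=0$ and $t=1$. Put*
$$\ell^t=(f+tLw,\,g),\qquad u_d^t=u_d+t\,(w+\nu_1L^2w).$$
*Then there is $d>0$ such that, for all $t\in[0,1]$, $\ell^t$ is the only minimizer of $j(\cdot;u_d^t)$ in the closed ball of radius $d$ around $\ell^t$.*

*Proof.* Let $\tilde\ell=(\tilde f,\tilde g)$ be a load with state $\tilde u$, and suppose that both $\tilde u$ and $\tilde u+tw$ are elastic near $\operatorname{supp}w$. Then $\tilde u+tw$ is the state of $\tilde\ell+(tLw,0)$. Moreover, $L\tilde u=\tilde f$ near $\operatorname{supp}w$, so $(\tilde u,L^2w)_Y=(\tilde f,Lw)_Y$. Expanding the squares gives
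$$j(\tilde\ell+(tLw,0);u_d^t)=j(\tilde\ell;u_d)+c_t,\tag{3.6}$$
where $c_t$ does not depend on $\tilde\ell$. By convexity, $|e(u+tw)|\le1-\eta$ on $O$ for some $\eta>0$ and all $t\in[0,1]$. In particular, (3.6) applies to $\tilde\ell=\ell$.

Suppose that the claim fails. Then there are $t_i\in[0,1]$, $d_i\to0$, and minimizers $\ell_i\ne\ell^{t_i}$ over the corresponding balls. Let $h_i$ be the volume component of $\ell_i-\ell^{t_i}$. We first show that $h_i\to0$ in $L^4$.

For $K>0$, let $A=\{|h_i|>K\}$. Replacing $h_i$ by zero on $A$ gives another load in the ball. The tracking term is Lipschitz on bounded sets with respect to the norm of $V'$, we have $L^{6/5}\hookrightarrow V'$, and $f+t_iLw$ is bounded in $L^6$. Minimality therefore yields
$$\frac{\nu_1}2\|h_i\|_{L^2(A)}^2\le C\|h_i\|_{L^{6/5}(A)}\le C|A|^{1/3}\|h_i\|_{L^2(A)} .$$
Hence $|A|\le CK^{-6}$. So $h_i$ is bounded in $L^5$, and it tends to zero in $L^4$ by interpolation.

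The difference $v_i=S(\ell_i)-u-t_iw$ tends to zero in $V$. In $O$ it solves $Lv_i=h_i+\operatorname{div}N_i$ with $|N_i|\le c(|e(v_i)|-\eta)_+$. By Lemma 2.2, $\nabla v_i\to0$ uniformly near $\operatorname{supp}w$. For large $i$, (3.6) thus applies to $\tilde\ell_i=\ell_i-(t_iLw,0)$ and gives $j(\tilde\ell_i;u_d)\le j(\ell;u_d)$. Since $\ell\ne\tilde\ell_i\to\ell$, this contradicts strict local minimality. □

**Step (3).**

**Proposition 3.10.** *Every nonempty open subset of $\mathcal W$ contains a segment $\{u_d^t:t\in[0,1]\}$ as in Lemma 3.9, with all $\ell^t$ in the interior of $\mathcal B$, such that $\ell^0$ is a minimizer over $\mathcal B$ for $u_d^0$, while $\ell^1$ is not a minimizer over $\mathcal B$ for $u_d^1$.*

*Proof.* Apply Proposition 3.8 to a target in the given open set. We use $x_0$ as the origin, abbreviate $r=s_k$, and denote the polynomials of the jets by $q_k$.

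*An elastic ball.* By Lemma 3.5, along a subsequence $n_k\to n$ and $v_k\rightharpoonup v$ in $H^1(B_{1/2})$, and $h_k$ is bounded in $H^1(B_{1/2})$. In (3.3a) we may replace $n_k$ by $n$, and the error $F_1$ still tends to zero in $L^2$. The resulting operator is strongly monotone because $c<2G$. Testing the difference of two such equations with $\xi^2(v_k-v_{k'})$, for a cut-off function $\xi$, shows that $v_k\to v$ in $H^1_{\rm loc}(B_{1/2})$. Consequently $z_k\to Z=n:\varepsilon(v)$ in $L^2(B_{1/4})$.

By Proposition 3.8(b), there is an $L^2$-Lebesgue point $y_0\in B_{1/4}$ of $\nabla v$ at which $A=\nabla v(y_0)$ satisfies $n:A=-3\eta<0$. For large $k$,
$$|e(q_k)(ry)+r^2e(Ay)|\le1-2\eta r^2\quad\text{on }B_{1/2}.$$
It follows that $r^{-2}|P(e(u_k))|\le(|e(v_k-Ay)|-2\eta)_+$. Since $h_k$ is bounded in $L^4$, Lemma 2.2 applies to $v_k-Ay$ on a sufficiently small fixed ball around $y_0$. We obtain a ball $B'$ such that, for large $k$,
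$$|\nabla v_k-A|\le\eta\quad\text{and}\quad|e(u_k)(ry)|\le1-\eta r^2\qquad\text{on }B'.\tag{3.7}$$
In particular $Lv_k=h_k$ on $B'$, so $v_k$ is bounded in $H^2(B'')$ for a fixed ball $B''\Subset B'$.

*The modification.* The matrix $n$ is invertible and trace-free. In suitable orthonormal coordinates, $n=\operatorname{diag}(n_1,n_2,n_3)$ with $0\ne n_1\ne n_2$. For $\psi\in C_c^\infty(B')$, the field
$$W_1=(n_2\partial_2\psi,\,-n_1\partial_1\psi,\,0)$$
satisfies $n:\varepsilon(W_1)=0$. Where $\psi=y_1^3y_2$, we compute
$$n:\varepsilon(LW_1)=-(\Lambda+G)\,n:\nabla^2\operatorname{div}W_1=6(\Lambda+G)\,n_1(n_1-n_2)\ne0 .$$
Given any $K>0$, we can therefore arrange that $n:\varepsilon(LW_1)=K$ on $B''$.

Put $w=r^3W_1(\cdot/r)$. On $B'$, $e(u_k)(ry)\to n$ uniformly. Together with $n:\varepsilon(W_1)=0$ and (3.7), this gives $|e(u_k+w)|\le1-\eta r^2/2$ on $O=rB'$ for large $k$. Thus Lemma 3.9 applies to $\ell_k$ and $u_d^k$. The resulting segment has length
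$$\|w+\nu_1L^2w\|_Y=O(r^{1/2}),$$
so it lies in the given open set for large $k$. Write $u^1=u_k+w$ and $f^1=f_k+Lw$.

*A better load.* Fix $W_2\in C_c^\infty(B'';\mathbb R^3)$, independent of $K$, such that $\pi=(Z+n:\varepsilon(W_2))_+$ is not zero a.e. Let
$$u'=u^1+r^3W_2(\cdot/r),\qquad\Pi_k(y)=r^{-2}P(e(u')(ry))\quad(y\in B').$$
Then $\Pi_k$ vanishes outside $\operatorname{supp}W_2$, and we extend it by zero. With $e_q=e(q_k)(ry)$ and $X_k=v_k+W_1+W_2$,
$$r^{-2}(|e(u')|^2-1)=r^{-2}(|e_q|^2-1)+2e_q:\varepsilon(X_k)+r^2|e(X_k)|^2 .$$
The first and last terms tend to zero in $H^1\cap L^\infty(B'')$, and so does $e_q:\varepsilon(W_1)$. Also $e(u')(ry)\to n$ in this space. From
$$P(e)=(|e|^2-1)_+\,\frac{e}{|e|(1+|e|)}$$
we infer that $\Pi_k\to\pi n$ in $L^2(B'')$ and $\limsup\|\Pi_k\|_{H^1}\le C$, with $C$ independent of $K$.

Hence $u'$ is the state of the load $\ell'\in U$ which has the same traction as $\ell^1$ and the volume force
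$$f'=f^1+r\,(LW_2+c\operatorname{div}\Pi_k)(\cdot/r).$$
The loads $\ell'$ and $\ell^t$ are within $O(r^{5/2})$ of $\ell_k$, so they are interior points of $\mathcal B$.

By (3.7), $\Theta_k=0$ on $O$. Thus (3.1b) gives $\nu_1Lf^1=u_d^1-u^1$ on $O$. We expand the objective and use this identity to cancel the terms that are linear in $W_2$:
$$
\begin{aligned}
j(\ell';u_d^1)-j(\ell^1;u_d^1)={}&\frac{r^9}2\|W_2\|_{L^2}^2+\frac{\nu_1r^5}2\|LW_2+c\operatorname{div}\Pi_k\|_{L^2}^2\\
&-\nu_1c\,r^5\int_{B''}\big(\varepsilon(Lq_k)+\varepsilon(h_k)+\varepsilon(LW_1)\big):\Pi_k .
\end{aligned}
$$
After division by $\nu_1r^5$, the limit superior is at most $C-cK\int_{B''}\pi$, with $C$ independent of $K$. We fix $K$ so that this number is negative, and then take $k$ large. □

**Step (4).** We arrive at the main result.

**Theorem 3.11.** *Let the assumptions of Section 1.2 hold. There are a nonempty open set $\mathcal W\subset Y$ and a set $\mathcal B\subset U$, which is all of $U$ if $\nu_1\le\nu_0$ and a closed ball otherwise, with the following properties.*

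(a) *For $u_d\in\mathcal W$, all minimizers of $j(\cdot;u_d)$ over $\mathcal B$ are local minimizers of* (P).

(b) *The targets with at least two minimizers over $\mathcal B$ are dense in $\mathcal W$.*

(c) *For every nondecreasing $\omega:(0,\infty)\to(0,\infty)$, there is a residual set $\mathcal R\subset\mathcal W$ such that the following holds for $u_d\in\mathcal R$. The minimizer $\ell^*$ over $\mathcal B$ is unique, and* (P) *has strict local minimizers $\ell_k\to\ell^*$ with*
$$0<j(\ell_k;u_d)-j(\ell^*;u_d)<\omega(\|\ell_k-\ell^*\|_U).$$

*Proof.* Take $\mathcal B$ from Section 3.2 and $\mathcal W$ from Proposition 3.8. Then (a) holds by the choice of $\mathcal W$.

Consider a segment from Proposition 3.10. Decrease $d$ so that the balls of radius $d$ around the $\ell^t$ lie in $\mathcal B$. The gap
$$\Delta(t)=j(\ell^t;u_d^t)-\min_{\mathcal B}j(\cdot;u_d^t)$$
is continuous, and $\Delta(0)=0<\Delta(1)$. Let $t^*$ be its largest zero. For $t>t^*$, every minimizer over $\mathcal B$ has distance more than $d$ from $\ell^t$. Letting $t\downarrow t^*$ and using Lemma A.1, we find a minimizer for $u_d^{t^*}$ other than $\ell^{t^*}$. This proves (b).

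Let $\mathcal O_k$ be the set of all $u_d\in\mathcal W$ for which there is a closed ball $\mathcal B'\subset\mathcal B$, of some radius $d$, with two properties. First, all minimizers over $\mathcal B'$ have distance less than $d/2$ from its center. Second,
$$0<\min_{\mathcal B'}j(\cdot;u_d)-\min_{\mathcal B}j(\cdot;u_d)<\min\{1/k,\ \omega(d/2)\}.$$
By Lemma A.1, $\mathcal O_k$ is open. It contains $u_d^t$ for $t$ slightly larger than $t^*$, so it is dense in $\mathcal W$.

Consider the countably many closed balls in $U$ with rational radii and with centers in a fixed countable dense set. Let $\mathcal R$ consist of those $u_d\in\bigcap_k\mathcal O_k$ for which the minimizer over $\mathcal B$, and over each of these balls, is unique. By Lemma A.1, $\mathcal R$ is residual.

Let $u_d\in\mathcal R$. Every local minimizer minimizes over one of the countably many balls and lies in its interior, so it is strict. Let $\ell_k$ be a minimizer over the ball $\mathcal B'$ provided by $\mathcal O_k$. It is a local minimizer. Since $\ell^*\notin\mathcal B'$, we have $\|\ell_k-\ell^*\|_U\ge d/2$, which gives the inequalities in (c). Finally, $(\ell_k)$ is a minimizing sequence over $\mathcal B$, so $\ell_k\to\ell^*$ by Lemma A.1. □

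Let $(\mathrm P_\gamma)$ be the smoothed viscoplastic problems of Herzog et al. [2012], with smoothing parameter tending to zero as $\gamma\to\infty$. Their Theorem 3.4 states that, for any $\gamma_i\to\infty$, every strict local minimizer of (P) is the strong limit of local minimizers of $(\mathrm P_{\gamma_i})$.

**Corollary 3.12.** *Let $u_d\in\mathcal R$ and $\gamma_i\to\infty$.*

(a) *The number of local minimizers of $(\mathrm P_{\gamma_i})$ in any fixed neighborhood of $\ell^*$ tends to infinity.*

(b) *For every sequence $0<\eta_i\to0$, there are local minimizers $\hat\ell_i$ of $(\mathrm P_{\gamma_i})$ with $\hat\ell_i\to\ell^*$ and $\|\hat\ell_i-\ell^*\|_U/\eta_i\to\infty$.*

*Proof.* For each $k$, there are local minimizers $\ell_{k,i}\to\ell_k$ as $i\to\infty$. This proves (a). For (b), put $\hat\ell_i=\ell_{k(i),i}$. Here $k(i)\to\infty$ so slowly that, for large $i$,
$$\|\hat\ell_i-\ell_{k(i)}\|\le\tfrac12\|\ell_{k(i)}-\ell^*\|\qquad\text{and}\qquad\|\ell_{k(i)}-\ell^*\|\ge\sqrt{\eta_i}.\qquad\square$$

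**Remark 3.13.** *For $u_d\in\mathcal R$, the load $\ell^*$ is not an isolated solution of the C-stationarity system, nor of any other necessary condition for local optimality. With $\omega(t)=t^3$, every sufficient condition that implies quadratic growth in $U$ fails at $\ell^*$.*

**Remark 3.14.** *Genericity is meant in the sense of Baire and in the norm of $L^2$, the target space of Herzog et al. [2012]. Nothing is claimed for smoother topologies, or for almost every target with respect to a measure. In two dimensions, the factor $r^{1/2}$ in Propositions 3.8 and 3.10 is absent, and we leave that case open.*

## A Results for Parametric Minimization

**Lemma A.1.** *Let $\mathcal B\subset U$ be a closed ball or the whole space.*

(a) *The minimum of $j(\cdot;u_d)$ over $\mathcal B$ is attained and depends continuously on $u_d$.*

(b) *Let $u_d^k\to u_d$, and let $\ell_k\in\mathcal B$ satisfy $j(\ell_k;u_d^k)-\min_{\mathcal B}j(\cdot;u_d^k)\to0$. Then a subsequence of $(\ell_k)$ converges strongly to a minimizer for $u_d$.*

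(c) *The minimizer is unique for all $u_d$ in a dense $G_\delta$ subset of $Y$.*

*Proof.* Existence follows from the direct method. The function
$$\Phi(u_d)=\tfrac12\|u_d\|_Y^2-\min_{\mathcal B}j(\cdot;u_d)=\sup_{\ell\in\mathcal B}\big\{(u_d,S(\ell))_Y-j(\ell;0)\big\}$$
is convex, finite and locally bounded above. It is therefore continuous, which proves (a).

In (b), the sequence is bounded. Along a weakly convergent subsequence the states converge strongly, so the weak limit is a minimizer. The objective values converge, and hence so do the Tikhonov terms. This implies strong convergence.

For every minimizer $\ell$, the state $S(\ell)$ is a subgradient of $\Phi$ at $u_d$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set, see [Phelps, 1993, Theorem 1.20]. At these points the subgradient is unique. Since $S$ is injective, (c) follows. □
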